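# Optimal Entropy and Mutual Information Estimation under a Lipschitz Flow Matching Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Butakov et al. (2025) bound the error of their flow matching estimator of an entropy difference by $\tilde O(N^{-1/(d+5)})$, assuming a Lipschitz velocity field and regular densities. We show that the minimax rate under a Lipschitz flow matching field is $N^{-4/(d+4)}+N^{-1/2}$, with no logarithmic factors. The same rate holds for mutual information. Both endpoint laws may be unknown and non-Gaussian, and our only other assumptions concern their moments. The main step proves that the Lipschitz condition itself forces both laws to have regular densities.

## 1. Introduction

Many information measures are differences of entropies (DoE). For example, the Mutual Information (MI) of two continuous random vectors is

$$\mathsf I(X;Y)=\mathsf h(\mathbb P_X\otimes\mathbb P_Y)-\mathsf h(\mathbb P_{X,Y}).$$

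Butakov et al. (2025) estimate $\mathrm{DoE}=\mathsf h(X_1)-\mathsf h(X_0)$ by learning a velocity field $v$ between the two laws and averaging its divergence. Their Theorem 4.4 gives this estimator, FMDoE, the error $\tilde O(N^{-1/(d+5)})$ from $N$ samples in $\mathbb R^d$. It assumes that $v$ is Lipschitz and that the densities along the path are smooth, compactly supported and log-Lipschitz. It also inherits an early-stopping factor from Zhou and Liu (2025).

That result does not say how accurately a Lipschitz field allows DoE to be estimated. Its density assumptions also need repair: the logarithm of a continuous, compactly supported density tends to $-\infty$ at the edge of the support, so it cannot be Lipschitz. We replace compact support by a moment bound and prove the following.

1. A Lipschitz flow matching field forces both endpoint laws to have densities with one derivative in the Zygmund sense (Theorem 4.1).
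2. The minimax rate for DoE is $N^{-4/(d+4)}+N^{-1/2}$, without early stopping (Theorem 4.2). It is also the minimax rate for MI (Corollary 5.1).
3. The approximation bound for FMDoE itself holds without the density assumptions (Corollary 4.4).
4. For arbitrary couplings and paths, under the two Lipschitz conditions of Butakov et al., the minimax rate is $N^{-8/(3d+8)}+N^{-1/2}$ (Theorem 4.5).

Section 2 fixes the setting and Section 3 reviews earlier work. Sections 4 and 5 state the results, and Section 6 discusses their scope. The proofs are in Appendix A.

## 2. Background

**Information Theory.** The entropy of a density $p$ is $\mathsf h(p)=-\int p\log p$, and its Fisher information is $\mathsf J(p)=4\|\nabla\sqrt p\|_2^2$. For a class $\mathcal C$ of laws of $(X_0,X_1)$, the minimax risk from $N$ i.i.d. pairs is

$$\mathcal R_N(\mathcal C)=\inf_{\widehat{\mathrm{DoE}}}\ \sup_{\mathcal C}\ \big(\mathbb E|\widehat{\mathrm{DoE}}-\mathrm{DoE}|^2\big)^{1/2}.$$

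**Flow Matching.** Let $X_0\sim\mathbb P_0$ and $X_1\sim\mathbb P_1$ be independent, and put $X_t=(1-t)X_0+tX_1$. The flow matching loss (Lipman et al., 2023; Liu et al., 2023) is minimized by

$$v(x,t)=\mathbb E[X_1-X_0\mid X_t=x].$$

Fix $s\in(0,1]$, $\alpha>2$ and $K,M>0$. Let $\mathcal F_s$ be the class of laws $\mathbb P_0\otimes\mathbb P_1$ satisfying:

- **(A1)** $\mathbb E|X_i|^\alpha\le M$ and $\operatorname{cov}X_i\succeq M^{-1}\mathrm I$ for $i=0,1$.
- **(A2)** $v$ has a Borel version with $\operatorname{Lip}v(\cdot,t)\le K\,(t(1-t))^{s-1}$ for $0<t<1$.

The case $s=1$ is that of a $K$-Lipschitz field. Smaller $s$ lets the Lipschitz constant blow up at the endpoints. We do not assume that densities exist.

**Notation.** We write

$$\Delta_u^2p(x)=p(x+u)-2p(x)+p(x-u),\qquad \Sigma_up(x)=p(x+u)+p(x)+p(x-u),$$

and $\gamma_s=\min\{\tfrac12,\tfrac{4s}{4s+d}\}$. Also, $Z\sim\mathcal N(0,\mathrm I)$ and $T\sim\mathrm U[0,1]$. Constants $c,C>0$ depend only on $d$, the class parameters and any fixed exponents.

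## 3. Related Works

**Flow-based methods.** Diffusion and flow models are widely used for MI estimation (Franzese et al., 2024; Butakov et al., 2025). For a fixed amount of Gaussian smoothing, entropy can be estimated at rate $N^{-1/2}$, with a constant that diverges as the noise vanishes (Goldfeld et al., 2020). Stéphanovitch (2026) derives Lipschitz bounds on the field from regularity of the target, for paths with Gaussian noise. Mena et al. (2025) estimate the field under smoothness assumptions on the densities. We need the converse implication, from the field to the densities, with no Gaussian component available.

**Minimax entropy estimation.** For $s$-smooth densities bounded away from zero on a cube, the rate $N^{-\gamma_s}$ is classical (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008). If densities may vanish, the rate over Lipschitz balls with $s\le2$ slows to $(N\log N)^{-s/(s+d)}+N^{-1/2}$ (Han et al., 2020). At $s=1$, that exponent is only $1/(d+1)$. Berrett et al. (2019) reach $N^{-1/2}$ on $\mathbb R^d$ by bounding derivatives relative to the density, but need more than $d/2$ derivatives.

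**Relation to our approach.** These entropy results assume regularity of the density, while we deduce it from the field. The regularity we obtain is relative, in the spirit of Berrett et al., which lets us attain the faster rate on all of $\mathbb R^d$. We borrow three devices: the splitting of a Markov kernel (Nummelin, 1978), the cubic bias correction of Birgé–Massart and Kerkyacharian–Picard, and random-sign lower bounds (Birgé and Massart, 1995; Ingster and Suslina, 2003).

## 4. Core Method

Under (A2), adding $\tau X_1$ to $X_0$ has the same effect in law as applying a nearly isometric map $S_\tau$. This gives an approximate mean value property,

$$p_0(x)=(1+O(\tau^s))\;\mathbb E\,p_0(S_\tau(x)-\tau X_1).$$

Averaging over $X_1$ damps oscillations on scales much smaller than $\tau$, and the map $S_\tau$ cannot restore them. Such oscillations must therefore be small.

**Theorem 4.1.** (Automatic regularity) Let $\mathbb P_0\otimes\mathbb P_1\in\mathcal F_s$. Then both laws have continuous densities. For every integer $k\ge2$ and every $a\in(0,s)$, there is $B=B(d,s,\alpha,K,M,k,a)$ such that either density $p$ satisfies, for all $x,u\in\mathbb R^d$,

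$$p\le B,\qquad |p(x+u)^{1/k}-p(x)^{1/k}|\le B|u|^a,\qquad |\Delta_u^2p(x)|\le B|u|^s\,(\Sigma_up(x))^{1-1/k}.\tag{1}$$

**Theorem 4.2.** (Optimal DoE rate) Let $\alpha>\max\{2,4s\}$. Then

$$\mathcal R_N(\mathcal F_s)\le C\big(N^{-4s/(4s+d)}+N^{-1/2}\big).$$

If $K>1$ and $M>\mathbb E|Z|^\alpha$, the reverse inequality holds for all large $N$, with $c$ in place of $C$. In particular, for $K$-Lipschitz fields and $\alpha>4$,

$$\mathcal R_N(\mathcal F_1)\asymp N^{-4/(d+4)}+N^{-1/2}.$$

For $s=1$ the rate is parametric up to dimension four. At $d=4$ the exponent improves from $1/9$ to $1/2$, and at $d=20$ from $1/25$ to $1/6$. Taking a median over $O(\log(2/\delta))$ batches gives error at most $C(\log(2/\delta)/N)^{\gamma_s}$ with probability $1-\delta$.

The upper bound is attained by applying the following algorithm to each marginal sample and subtracting. Its parameters are set in Appendix A.2.

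**Algorithm 1** Localized entropy estimation

1. Split the sample into halves of size $n$. Let $\hat{\mathbb P}$ be the empirical law of the first half.
2. Among dyadic cubes $Q$ of side $\rho\in[\rho_*,1]$ with $\hat{\mathbb P}(Q)\ge3A\rho^{d+ak}$, keep the maximal ones.
3. For each kept $Q$, rescale the $n_Q$ second-half points in $Q$ to $[0,1]^d$. Compute from them the estimate $\hat{\mathsf h}_Q$ of Lemma A.3.
4. Return $\sum_Q\frac{n_Q}{n}\big(\hat{\mathsf h}_Q-\log\frac{n_Q}{n|Q|}\big)$, clipped to $[-C,C]$.

**Proposition 4.3.** Let $0<\gamma\le\gamma_s$ and $\gamma<\alpha/(\alpha+d)$. There are $a<s$ and $k$ such that, for any $B$, Algorithm 1 has root mean squared error at most $CN^{-\gamma}$ over all densities satisfying (1) and $\int|x|^\alpha p\le M$.

This also covers $\mathcal F_s$ when $2<\alpha\le4s$, with any exponent $\gamma\le1/2$ below $\alpha/(\alpha+d)$.

Theorem 4.1 has a consequence for learned fields too. It removes the density assumptions from Corollary 4.3 of Butakov et al.

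**Corollary 4.4.** (FMDoE approximation error) Let $s>1/2$. On $\mathcal F_s$, the densities $p_t$ of $X_t$ satisfy $\int_0^1\mathsf J(p_t)\,dt\le C$. Hence every field $\hat v$ that is uniformly Lipschitz in $x$ satisfies

$$|\mathbb E\operatorname{div}(v-\hat v)(X_T,T)|\le C\big(\mathbb E|(v-\hat v)(X_T,T)|^2\big)^{1/2}.$$

Theorem 4.1 uses independence. To treat other couplings and paths, we retain the log-Lipschitz condition. Let $\mathcal G$ consist of all joint laws of $(X_0,X_1)$ with $\mathbb E|X_i|^\alpha\le M$ for which some Borel field $v$ has these properties:

- It is $K$-Lipschitz in $x$, $\int_0^1|v(0,t)|\,dt<\infty$, and its flow carries $\mathbb P_0$ to $\mathbb P_1$.
- For almost every $t$, the transported law has a positive density $p_t$ with $L_t$-Lipschitz logarithm, and $\mathbb EL_T^2\le L^2$.

**Theorem 4.5.** (Arbitrary paths) Let $\alpha>8/3$. Then $\mathcal R_N(\mathcal G)\le C(N^{-8/(3d+8)}+N^{-1/2})$. This rate is optimal if $L>1$ and $M$ exceeds a constant depending on $d$ and $\alpha$.

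## 5. Mutual Information

The joint formulation of Butakov et al. takes $\mathbb P_0=\mathbb P_X\otimes\mathbb P_Y$ and $\mathbb P_1=\mathbb P_{X,Y}$, so that $\mathsf I(X;Y)=-\mathrm{DoE}$. The shared marginals do not make the problem easier.

**Corollary 5.1.** Let $d=d_X+d_Y$, $\alpha>\max\{2,4s\}$, $K>1$ and $M>\mathbb E|Z|^\alpha$. Over joint laws for which $\mathbb P_0\otimes\mathbb P_1\in\mathcal F_s$, the minimax root mean squared error for $\mathsf I(X;Y)$ from $N$ joint samples has order $N^{-4s/(4s+d)}+N^{-1/2}$.

## 6. Discussion

A Lipschitz flow matching field determines the statistical difficulty of entropy and MI estimation, given enough moments. The independent coupling matters. It yields the exponent $4/(d+4)$, while a general Lipschitz flow yields only $8/(3d+8)$, even with an added assumption on its densities. Both exponents are capped at $1/2$.

**Limitations.** Algorithm 1 uses the class parameters and does not train a velocity network. We do not claim that the neural FMDoE estimator attains the optimal rate. We have not optimized the dependence of constants on $d$, treated conditional flows, or proved a matching lower bound for $\alpha\le4s$.

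## A. Complete Proofs

We use two standard results.

**(F1)** Let a weakly continuous curve of probability measures solve $\partial_t\mu_t+\operatorname{div}(v\mu_t)=0$, with $\iint|v|\,d\mu_t\,dt<\infty$. If $|v(0,t)|+\operatorname{Lip}v(\cdot,t)$ is integrable in $t$, then $\mu_t$ is the image of $\mu_0$ under the flow of $v$ (Ambrosio et al., 2008, Proposition 8.1.8).

**(F2)** Let $\hat{\mathbb P}$ be the empirical law of $n\ge2$ samples from $\mathbb P$. There is $C_d\ge2$ such that, with probability at least $1-1/n$, every axis-parallel box $Q$ satisfies

$$\mathbb P(Q)\le2\hat{\mathbb P}(Q)+\ell,\qquad \hat{\mathbb P}(Q)\le2\mathbb P(Q)+\ell,\qquad \ell=C_d\frac{\log n}{n}.$$

This follows from the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1).

### A.1. Regularity

The class $\mathcal F_s$ is invariant under exchanging $X_0$ and $X_1$, so each statement below also holds with the indices exchanged.

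**Lemma A.1.** For $\tau\in(0,1]$ there is a bijection $S_\tau$ of $\mathbb R^d$ such that $S_\tau(X_0)$ has the law of $X_0+\tau X_1$. The maps $S_\tau$ and $S_\tau^{-1}$ are $\lambda$-Lipschitz with $\lambda=1+C\tau^s$, and $S_\tau-\mathrm{id}$ is $C\tau^s$-Lipschitz.

*Proof.* For a test function $f$, we have $\frac{d}{dt}\mathbb Ef(X_t)=\mathbb E\langle\nabla f(X_t),v(X_t,t)\rangle$. Also $\mathbb E|v(X_t,t)|\le\mathbb E|X_1-X_0|$, which gives $|v(0,t)|\le C(1+\operatorname{Lip}v(\cdot,t))$. By (F1), the flow $\Phi_t$ sends $\mathbb P_0$ to the law of $X_t$.

Put $\Lambda=\int_0^t\operatorname{Lip}v(\cdot,t')\,dt'$, which is at most $Ct^s$ for $t\le1/2$. By Grönwall's inequality, $\Phi_t^{\pm1}$ are $e^\Lambda$-Lipschitz and $\Phi_t-\mathrm{id}$ is $(e^\Lambda-1)$-Lipschitz. Take $S_\tau=(1+\tau)\Phi_{\tau/(1+\tau)}$. □

**Lemma A.2.** Each $\mathbb P_i$ has a continuous density $p_i\le C$, with $p_i\ge c$ on some ball of radius $c$. The density $g_\tau(y)=\mathbb Ep_0(y-\tau X_1)$ of $X_0+\tau X_1$ satisfies

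$$\lambda^{-d}g_\tau(S_\tau x)\le p_0(x)\le\lambda^dg_\tau(S_\tau x)\qquad\text{for all }x.\tag{2}$$

*Proof.* Let $\varphi_i$ be the characteristic function of $X_i$, and let primes denote independent copies. Put $D=X_1-X_1'$. By (A1), there is a constant $R\ge1$ with $\mathbb E[|D|^2;|D|>R]\le1/M$. For $|\xi|\le1/R$,

$$1-|\varphi_1(\xi)|^2=\mathbb E(1-\cos\langle\xi,D\rangle)\ge\tfrac13\mathbb E[\langle\xi,D\rangle^2;|D|\le R]\ge\frac{|\xi|^2}{3M}.\tag{3}$$

Since $S_\tau$ is $\lambda$-Lipschitz, for every $\eta>0$,

$$\mathbb Ee^{-|X_0-X_0'|^2/(2\eta^2)}\le\mathbb Ee^{-|S_\tau X_0-S_\tau X_0'|^2/(2\lambda^2\eta^2)}.$$

Write both Gaussians as Fourier integrals and use $\lambda\ge1$. For the finite measure $\nu(d\xi)=|\varphi_0(\xi)|^2e^{-\eta^2|\xi|^2/2}d\xi$, this gives $\nu(\mathbb R^d)\le\lambda^d\int|\varphi_1(\tau\xi)|^2d\nu$. Hence

$$\int\big(1-|\varphi_1(\tau\xi)|^2\big)\,d\nu\le C\tau^s\nu(\mathbb R^d).$$

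By (3), the integrand is at least $c$ where $1/(2R)\le\tau|\xi|\le1/R$. Summing over dyadic $\tau$ gives

$$\nu\{|\xi|>\rho\}\le C\rho^{-s}\nu(\mathbb R^d)\qquad(\rho\ge1).$$

Thus a ball of constant radius carries half of $\nu$. Since $\nu$ has density at most one, $\nu(\mathbb R^d)\le C$. Letting $\eta\to0$ and using symmetry, we get $\|\varphi_i\|_2\le C$ and $\int_{|\xi|>\rho}|\varphi_i|^2\le C\rho^{-s}$ for both $i$.

By Cauchy–Schwarz and Fourier inversion, $X_0+X_1$ has a density $g_1\le C$ with $|g_1(x)-g_1(y)|\le C(\rho|x-y|+\rho^{-s})$ for all $\rho\ge1$. Markov's inequality gives $\sup g_1\ge c$, so $g_1\ge c$ on a ball of radius $c$. Each $\mathbb P_i$ is a bi-Lipschitz image of this law. It therefore has a density with the stated bounds almost everywhere.

The change of variables formula gives (2) almost everywhere. Each $g_\tau$ is continuous, as the convolution of a bounded function with an integrable one. By (2), $g_\tau\circ S_\tau\to p_0$ in $L^\infty$ as $\tau\to0$. So $p_0$ has a continuous version, for which the bounds hold everywhere. □

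*Proof of Theorem 4.1.* Write $p=p_0$ and fix an integer $k\ge1$. By Lemma A.2 we can split

$$p_1=\varepsilon b+(1-\varepsilon)b',\qquad b=\psi^k,$$

where $b$ and $b'$ are probability densities. Here $\psi\ge0$ is smooth, symmetric about some $z_0$, and supported within distance one of $z_0$. The number $\varepsilon\in(0,1/2]$ and the derivative bounds of $\psi$ are constants.

**Step 1: first differences.** We show that $F=p^{1/k}$ is $a$-Hölder with constant $C$ whenever $0<a\le s$ and $a<1$. For $\eta>0$, let $H$ be the least number such that

$$|F(x)-F(x')|\le H(|x-x'|+\eta)^a\qquad\text{for all }x,x'.$$

It is finite because $F$ is bounded. It suffices to bound $H$ independently of $\eta$.

Fix $x,x'$ and put $r=|x-x'|+\eta$. We will choose a small constant $\delta\le1/2$, and then a small constant $r_0$. If $r\ge r_0$, boundedness gives $|F(x)-F(x')|\le Cr^a$. Otherwise set $\tau=r/\delta$, $y=S_\tau x$ and $y'=S_\tau x'$. For small $r_0$ we have $\tau\le1$ and $\lambda\le2$, so $h=(y'-y)/\tau$ satisfies $|h|\le2\delta$.

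Let $G(y)$ and $G'(y)$ be the norms of $z\mapsto F(y-\tau z)$ in $L^k(b)$ and $L^k(b')$. Then $g_\tau=\varepsilon G^k+(1-\varepsilon)G'^k$. Minkowski's inequality gives

$$|G'(y)-G'(y')|\le H\lambda^ar^a.$$

Let $m$ and $\omega$ be the minimum and oscillation of $F$ on the ball of radius $2\tau$ about $y-\tau z_0$. Then $\omega\le5H\tau^a$. We claim that $|G(y)-G(y')|\le C\omega|h|$.

- If $m\le\omega$, then $F\le2\omega$ on the ball. Since $G(y')=\|F(y-\tau\,\cdot)\,\psi(\cdot+h)\|_k$, the difference is at most $2\omega\|\psi(\cdot+h)-\psi\|_k\le C\omega|h|$.
- If $m>\omega$, then $G(y),G(y')\ge m$, and the claim follows from
$$|G(y)^k-G(y')^k|=\Big|\int\big(F(y-\tau z)^k-m^k\big)\big(b(z)-b(z+h)\big)dz\Big|\le Cm^{k-1}\omega|h|.$$

So $|G(y)-G(y')|\le C\delta^{1-a}Hr^a$, with $C$ independent of $\delta$. Choose $\delta$ to make this at most $Hr^a/2$. The triangle inequality in weighted $\ell^k$ gives, for small $r_0$,

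$$|g_\tau(y)^{1/k}-g_\tau(y')^{1/k}|\le\big(\varepsilon2^{-k}+(1-\varepsilon)\lambda^{ak}\big)^{1/k}Hr^a\le(1-\varepsilon/4)^{1/k}Hr^a.$$

By (2), $\|F-g_\tau^{1/k}\circ S_\tau\|_\infty\le C\tau^s\le C\delta^{-a}r^a$. Altogether $H\le C+(1-\varepsilon/4)^{1/k}H$, so $H\le C$.

The mean value theorem now gives

$$|p(x+u)-p(x)|\le C|u|^a\big(p(x)+p(x+u)\big)^{1-1/k}.\tag{4}$$

If $s<1$, taking $a=s$ in (4) gives the last bound in (1) and completes the proof.

**Step 2: second differences for $s=1$.** Let $k\ge2$ and $\theta=1-1/k$. Now let $H$ be the least number such that

$$|\Delta_u^2p(x)|\le H(|u|+\eta)(\Sigma_up(x))^\theta\qquad\text{for all }x,u.$$

Fix $x,u$, and write $r=|u|+\eta$ and $\Sigma=\Sigma_up(x)$. We have $|\Delta_u^2p(x)|\le2\Sigma\le C\Sigma^\theta$. This shows that $H$ is finite, and handles $r\ge r_0$ for any constant $r_0$. If $\Sigma\le r^{1/3}$, apply (4) with $2k$ in place of $k$ and $a=1-1/(6k)$. This gives $|\Delta_u^2p(x)|\le Cr\Sigma^\theta$.

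It remains to treat $r<r_0$ and $\Sigma>r^{1/3}$. Put $\tau=r/\delta$ and $y=S_\tau x$. We again choose $\delta\le1$ first and $r_0$ second, and the constants $C$ in the next displays do not depend on $\delta$.

By Step 1 with $k=1$, both $p$ and $g_\tau$ are $3/4$-Hölder. For small $r_0$, the oscillation of $p$ on any ball of radius $2\tau$ is therefore at most $r^{1/3}<\Sigma$. Also, Lemma A.1 gives $|S_\tau(x\pm u)-(y\pm u)|\le C\tau r$, and $(\tau r)^{3/4}\le\tau r^{1/3}$. Combining this with (2),

$$|p(x+ju)-g_\tau(y+ju)|\le C\tau\Sigma,\qquad j=-1,0,1.\tag{5}$$

Write $g_\tau=\varepsilon f+(1-\varepsilon)\tilde f$, where $f$ and $\tilde f$ are the averages of $p(\cdot-\tau z)$ against $b$ and $b'$. Jensen's inequality and (5) give

$$(1-\varepsilon)|\Delta_u^2\tilde f(y)|\le(1-\varepsilon)Hr\big(\Sigma_u\tilde f(y)\big)^\theta\le(1-\varepsilon)^{1-\theta}(1+C\tau)Hr\Sigma^\theta.$$

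On the ball of radius $2\tau$ about $y-\tau z_0$, the minimum of $p$ is at most $f(y)\le g_\tau(y)/\varepsilon\le C\Sigma$. Hence $p\le C\Sigma$ on that ball. The function $\nabla^2b(z_0+\cdot)$ is even and has integral zero, so

$$\nabla^2f(y')=\frac1{2\tau^2}\int_{|z|\le1}\Delta^2_{\tau z}p(y'-\tau z_0)\,\nabla^2b(z_0+z)\,dz.$$

For $|y'-y|\le\tau$, this has norm at most $CH\Sigma^\theta/\tau$. Thus $|\Delta_u^2f(y)|\le C\delta Hr\Sigma^\theta$. Using (5) once more,

$$\frac{|\Delta_u^2p(x)|}{r\Sigma^\theta}\le\big[(1-\varepsilon)^{1/k}(1+C\tau)+C\delta\big]H+C/\delta.$$

Choose $\delta$, and then $r_0$, so that the bracket is at most a constant below one. Together with the earlier cases, this bounds $H$ uniformly in $\eta$. Let $\eta\to0$. □

### A.2. Estimation

Fix $a=s(5s+d)/(6s+d)$. Then $a<s$, $a\ge5s/6$ and $a/(3s+d)\ge s/(4s+d)$. The next lemma is the classical cubic correction, in the form we need.

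**Lemma A.3.** Let $f:[-1,2]^d\to[1/2,2]$ restrict to a probability density on $[0,1]^d$. Suppose that

$$|f(z+u)-f(z)|\le C|u|^a,\qquad|\Delta_u^2f(z)|\le C|u|^s\qquad(z\in[0,1]^d,\ |u|\le1).$$

Then the entropy of this density can be estimated from $m\ge0$ samples with root mean squared error at most $C(1+m)^{-\gamma_s}$.

*Proof.* For $m<6$, return zero. Otherwise use two subsamples of size $n=\lfloor m/2\rfloor$, and put $\delta=n^{-s/(4s+d)}$. Let $r_1\ge r_3\ge r_2$ be the numbers

$$n^{-1/(3s+d)},\qquad\delta^{3/(2s)},\qquad\delta^{2/s},$$

respectively, rounded down to powers of two. All integrals below are over $[0,1]^d$.

*Pilot.* Let $\hat f$ be the histogram of side $r_1$ from the first subsample, clipped to $[1/2,2]$. Put $w=f-\hat f$. The histogram has bias at most $Cr_1^a\le C\delta$. By Bernstein's inequality, each cell value deviates from its mean by more than $\delta$ with probability at most $2e^{-cnr_1^d\delta^2}$. Since $nr_1^d\delta^2$ grows as a power of $n$, a union bound gives $\mathbb E\|w\|_\infty^8\le C\delta^8$.

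Condition on $\hat f$. Taylor's formula gives

$$\mathsf h(f)=-\int f\log\hat f-1+\int\hat f-\frac12\int\frac{w^2}{\hat f}+\frac16\int\frac{w^3}{\hat f^2}+O(\|w\|_\infty^4).\tag{6}$$

Estimate the first term by a mean over the second subsample. This has variance at most $C/n$.

For $j=2,3$, let $\Pi_j$ be the $L^2$ projection onto functions that are affine on each dyadic cell of side $r_j$. Its kernel is bounded by $Cr_j^{-d}$ and vanishes unless both arguments share a cell. Estimate $\int w^j\hat f^{1-j}$ by the U-statistic of the second subsample with kernel

$$V_j(y_1,\dots,y_j)=\int\hat f(x)^{1-j}\prod_{i=1}^j\big(\Pi_j(x,y_i)-\hat f(x)\big)\,dx.$$

Since $\Pi_j\hat f=\hat f$, its mean is $\int(\Pi_jw)^j\hat f^{1-j}$.

*Bias.* Mollify $f$ with an even kernel at scale $r$. By the second-difference bound, this changes $f$ by at most $Cr^s$ and gives a Hessian bounded by $Cr^{s-2}$. So $f$ is within $Cr^s$ of an affine function on each cell of side $r$. Therefore $e_j=w-\Pi_jw=f-\Pi_jf$ satisfies $\|e_j\|_\infty\le Cr_j^s$.

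The function $\hat f$ is constant on each cell. By orthogonality, the quadratic bias is $\int e_2^2/\hat f\le C\delta^4$. For the cubic term, write

$$w^3-(\Pi_3w)^3=3(\Pi_3w)^2e_3+3(\Pi_3w)e_3^2+e_3^3.$$

On a cell with center $x_0$, orthogonality lets us replace $(\Pi_3w)^2$ by $(\Pi_3w-w(x_0))^2\le Cr_3^{2a}$ when integrating against $e_3$. The cubic bias is thus at most

$$C\big(r_3^{2a+s}+\|w\|_\infty r_3^{2s}+r_3^{3s}\big)\le C\big(\delta^4+\delta^3\|w\|_\infty\big).$$

*Variance.* Let $V_{j,l}$ be the conditional mean of $V_j$ given its first $l$ arguments. Since $\Pi_jw$ is bounded,

$$|V_{j,l}|\le C\sum_{\emptyset\ne I\subseteq\{1,\dots,l\}}r_j^{-d(|I|-1)}\,\mathbf 1\{y_i,\ i\in I,\text{ share a cell}\}.$$

Hence $\mathbb EV_{j,l}^2\le Cr_j^{-d(l-1)}$. Hoeffding's variance formula bounds both variances by

$$C\big(n^{-1}+n^{-2}r_2^{-d}+n^{-3}r_3^{-2d}\big)\le C(n^{-1}+\delta^8).$$

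Insert these estimates in (6) and average over $\hat f$. The root mean squared error is at most $C(n^{-1/2}+\delta^4)$. □

*Proof of Proposition 4.3.* Put $\beta=d+ak$ and $\kappa=\beta/(ak)$. Choose $k\ge2$ and $\zeta$ with $\kappa\gamma<\zeta<\alpha/(\alpha+d)$, which is possible because $\kappa\to1$ as $k\to\infty$. Hölder's inequality gives

$$\int p^{1-\zeta}\le\Big(\int(1+|x|)^\alpha p\Big)^{1-\zeta}\Big(\int(1+|x|)^{-\alpha(1-\zeta)/\zeta}\Big)^\zeta\le C.\tag{7}$$

In particular $|\mathsf h(p)|\le C$, which sets the clipping level. We may assume that $n$ is large.

*Flat cubes.* Call a cube $Q=x_Q+\rho[0,1)^d$ with $\rho\le1$ *flat* if $\pi_Q:=\mathbb P(Q)\ge A\rho^\beta$. Its mean density $\bar p$ then satisfies $\bar p^{1/k}\ge A^{1/k}\rho^a$. By (1), we can fix $A\ge1$ so large that $\bar p/2\le p\le2\bar p$ on the tripled cube. Since $\rho^s\bar p^{-1/k}\le\rho^a\bar p^{-1/k}\le1$, the bounds (1) show that $f_Q(z)=p(x_Q+\rho z)/\bar p$ satisfies the assumptions of Lemma A.3.

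*Selected cubes.* Let $\rho_*$ be the least power of two with $\rho_*^\beta\ge\ell$. Because of clipping, failure of the event in (F2) contributes at most $C/n$ to the squared risk. Condition on a first half for which that event holds.

A cube passing the test in line 2 of Algorithm 1 is then flat. A cube failing it has $\pi_Q\le7A\rho^\beta$. Unit cubes always fail, so every kept cube has a failing parent. Thus $\pi_Q\asymp\rho^\beta$ for kept cubes, and

$$n\pi_Q\ge1,\qquad\pi_Q\asymp p(x)^\kappa\quad(x\in Q).\tag{8}$$

Let $U$ be the union of the kept cubes. A point $x\notin U$ lies in a failing cube of side $\rho_*$, so (1) gives $p(x)\le C\rho_*^{ak}\le C\ell^{1/\kappa}$. For $\zeta'\in(\kappa\gamma,\zeta)$, (7) then gives

$$\int_{U^c}p|\log p|\le C\ell^{\zeta'/\kappa}\int p^{1-\zeta}\le Cn^{-\gamma}.$$

*Summing errors.* A kept cube contributes $\pi_Q(\mathsf h(f_Q)-\log(\pi_Q/|Q|))$ to $\mathsf h(p)$. Write $\pi=\pi_Q$ and $\hat\pi=n_Q/n$. The error on this cube is

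$$\hat\pi\big(\hat{\mathsf h}_Q-\mathsf h(f_Q)\big)+(\hat\pi-\pi)\Big(\mathsf h(f_Q)-\log\frac{\pi}{|Q|}\Big)-\hat\pi\log\frac{\hat\pi}{\pi}.$$

We bound the $L^2$ norm of each term.

- The first is at most $C\pi(n\pi)^{-\gamma}$. This follows from Lemma A.3 given $n_Q$, together with $\mathbb En_Q^2\le2(n\pi)^2$.
- The second is at most $C\sqrt{\pi/n}\,\log(e/\pi)$.
- The third is at most $C\sqrt{\pi/n}$, because $|\hat\pi\log(\hat\pi/\pi)|\le|\hat\pi-\pi|+(\hat\pi-\pi)^2/\pi$ and $n\pi\ge1$.

By Minkowski's inequality, (8) and (7), the total is at most

$$Cn^{-\gamma}\sum_Q\pi_Q^{1-\gamma}\log\frac e{\pi_Q}\le Cn^{-\gamma}\sum_Q\pi_Q^{1-\zeta/\kappa}\le Cn^{-\gamma}\int p^{1-\zeta}\le Cn^{-\gamma}.\qquad\square$$

### A.3. Minimax Rates

The nonparametric lower bounds share one construction. Let $q$ be a density whose logarithm is a polynomial of degree at most two on $[0,1]^d$. Take a nonzero $\phi_0\in C_c^\infty(0,1)$ orthogonal to $1,x,x^2$, and put $\phi(x)=\prod_i\phi_0(x_i)$. Let $r=1/\lceil N^{2/(4s+d)}\rceil$, and let $x_j$ be the lower corners of the $r^{-d}$ grid cells of $[0,1]^d$. For signs $\sigma_j$ and a small constant $\epsilon>0$, define

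$$u_\sigma(x)=\epsilon r^s\sum_j\sigma_j\,\phi\big((x-x_j)/r\big).$$

**Lemma A.4.** Suppose $\mathsf h(q)$ is finite. Every entropy estimator based on $N$ samples has root mean squared error at least $c\epsilon^2N^{-4s/(4s+d)}$ at $q$ or at some $q+u_\sigma$.

*Proof.* For small $\epsilon$, each $q+u_\sigma$ is a density. Since $\int u_\sigma\log q=0$, Pinsker's inequality gives

$$\mathsf h(q)-\mathsf h(q+u_\sigma)=\mathsf{KL}[q+u_\sigma\,\|\,q]\ge\tfrac12\|u_\sigma\|_1^2=c\epsilon^2r^{2s}.$$

Let $a_j\le C\epsilon^2r^{2s+d}$ be the integral of $u_\sigma^2/q$ over cell $j$. The $\chi^2$-divergence of the uniform mixture of the laws $(q+u_\sigma)^{\otimes N}$ from $q^{\otimes N}$ satisfies

$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\sum_j\sigma_j\sigma_j'a_j\Big)^N\le\prod_j\cosh(Na_j)\le e^{C\epsilon^4N^2r^{4s+d}}\le e^{C\epsilon^4}.$$

For small $\epsilon$, the total variation distance is at most $1/2$. So under one of the laws, the estimator errs by half the entropy gap with probability at least $1/4$. □

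*Proof of Theorem 4.2.* Since $\alpha>4s$, we have $\gamma_s<\alpha/(\alpha+d)$. The upper bound follows from Theorem 4.1 and Proposition 4.3.

For the lower bound, let $q$ be the standard Gaussian density, $X_0\sim q$ and $X_1\sim q+u_\sigma$. The perturbation preserves the mean and covariance, so (A1) holds for small $\epsilon$. To check (A2), put $w=u_\sigma/q$ and $c_t^2=(1-t)^2+t^2$. Gaussian conditioning shows that $p_t$ is the $\mathcal N(0,c_t^2\mathrm I)$ density multiplied by

$$W_t(x)=1+\mathbb E\,w\big(tx/c_t^2+(1-t)Z/c_t\big).$$

Tweedie's formula $\mathbb E[X_0\mid X_t=x]=-(1-t)\nabla\log p_t(x)$ gives

$$v(x,t)=\frac{2t-1}{c_t^2}\,x+\frac{1-t}{t}\,\nabla\log W_t(x).$$

We have $\|\nabla^jw\|_\infty\le C\epsilon r^{s-j}$ for $j=0,1,2$, so $W_t\ge1/2$. Placing the derivatives either on $w$ or on the Gaussian kernel gives

$$\|\nabla^jW_t\|_\infty\le C\epsilon\,t^jr^s\max\{r,1-t\}^{-j}\le C\epsilon\,t^j(1-t)^{s-j},\qquad j=1,2.$$

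Since $|2t-1|\le c_t^2$, it follows that $\operatorname{Lip}v(\cdot,t)\le1+C\epsilon(1-t)^{s-1}$. Thus (A2) holds for small $\epsilon$, and also for the unperturbed pair. The $X_0$ samples have the same law under all hypotheses and are independent of the $X_1$ samples. Lemma A.4 therefore gives the term $N^{-4s/(4s+d)}$.

Next take $X_1\sim\mathcal N(0,\Gamma)$. Then

$$v(x,t)=\big(t\Gamma-(1-t)\mathrm I\big)\big((1-t)^2\mathrm I+t^2\Gamma\big)^{-1}x,$$

so the pair lies in $\mathcal F_s$ for all $\Gamma$ near $\mathrm I$. The choices $\Gamma=\mathrm I$ and $\Gamma=(1+cN^{-1/2})\mathrm I$ have KL divergence $O(c^2/N)$ and an entropy gap of order $N^{-1/2}$. Le Cam's two-point method gives the term $N^{-1/2}$. □

*Proof of Corollary 5.1.* Three joint observations produce one pair with law $\mathbb P_0\otimes\mathbb P_1$, which gives the upper bound.

The function $u_\sigma$ integrates to zero in each coordinate. So, for Gaussian $q$, the joint densities $q+u_\sigma$ have standard Gaussian marginals for $X$ and $Y$, and the preceding nonparametric lower bound applies.

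For the parametric term, take a Gaussian vector with unit variances whose only nonzero correlation $\varrho$ is between the first coordinates of $X$ and $Y$. Its MI is $-\frac12\log(1-\varrho^2)$. Apply the two-point method to a small constant $\varrho>0$ and $\varrho+cN^{-1/2}$. □

*Proof of Theorem 4.5.* For each $\tau\in(0,1]$, there is $t\le\tau$ with $L_t\le L\tau^{-1/2}$. The flow $\Phi_t$ and its inverse are $e^{Kt}$-Lipschitz. So $\mathbb P_0$ has a density with $|\log p_0-\log p_t\circ\Phi_t|\le dKt$ almost everywhere. Letting $\tau\to0$ gives a continuous version, which satisfies

$$|\log p_0(x+u)-\log p_0(x)|\le2dK\tau+e^KL\tau^{-1/2}|u|.$$

For $|u|\le1$, the choice $\tau=|u|^{2/3}$ bounds this by $C|u|^{2/3}$. Integrating over a unit ball gives $p_0\le C$, and (1) follows with $s=2/3$. Time reversal gives the same for $p_1$. Proposition 4.3 proves the upper bound.

For the lower bound, take $s=2/3$ and $q(x)\propto e^{-\operatorname{dist}(x,[0,1]^d)}$, and suppose $M>\int|x|^\alpha q$. Let $X_0\sim q$ and $X_1\sim q+u_\sigma$ be independent. Integration in the first coordinate gives a smooth field $U$, supported in the cube, with

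$$\operatorname{div}U=u_\sigma,\qquad|U|\le C\epsilon r^{5/3},\qquad\|\nabla U\|\le C\epsilon r^{2/3}.$$

Put $\tau=r^{2/3}$ and $m(t)=(t-1+\tau)_+/\tau$. Then $p_t=q+m(t)u_\sigma$ and $v=-m'(t)U/p_t$ solve the continuity equation, and

$$\operatorname{Lip}v(\cdot,t)\le C\epsilon,\qquad L_t\le1+C\epsilon r^{-1/3}\mathbf 1\{t>1-\tau\}.$$

Hence $(\mathbb EL_T^2)^{1/2}\le1+C\epsilon$. By (F1), these laws lie in $\mathcal G$ for small $\epsilon$. Lemma A.4 gives the term $N^{-8/(3d+8)}$.

Finally, the field $v=cN^{-1/2}x$ dilates $q$, stays within $\mathcal G$, and changes the entropy by $cdN^{-1/2}$. The squared Hellinger distance from $q$ is $O(c^2/N)$, because $\int(d+\langle x,\nabla\log q\rangle)^2q<\infty$. The two-point method gives the term $N^{-1/2}$. □

### A.4. Learned Fields

*Proof of Corollary 4.4.* Fix $a\in(1/2,s)$ and $k\ge4$ with $4/k<\alpha/(\alpha+d)$. By (1) and (7), both endpoint densities satisfy

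$$D_p(u):=\int\frac{(p(x+u)-p(x))^2}{p(x+u)+p(x)}dx\le C\min\{1,|u|\}^{2a},\qquad\|p^{1/4}(\cdot+u)-p^{1/4}\|_4^4\le C|u|^{4a}.$$

By Minkowski's inequality, the second bound also holds for $g=g_\tau$. Let $f$ be the density of $\tau X_1$. Then

$$\Delta_u^2g(y)=\int\big(p_0(x+u)-p_0(x)\big)\big(f(y-x)-f(y-x-u)\big)dx.$$

The same integral with plus signs is at most $2\Sigma_ug(y)$. Cauchy–Schwarz therefore gives

$$\int\frac{(\Delta_u^2g)^2}{\Sigma_ug}\le2D_{p_0}(u)\,D_{p_1}(u/\tau).$$

We also have the pointwise bound

$$|\Delta_u^2\sqrt g|\le C\frac{|\Delta_u^2g|}{\sqrt{\Sigma_ug}}+C\max_\pm|g^{1/4}(\cdot\pm u)-g^{1/4}|^2.$$

Where $g\le\Sigma_ug/4$, it holds because the maximum is at least $c\sqrt{\Sigma_ug}$. Elsewhere it follows from the identity $\Delta_u^2g=2\sqrt g\,\Delta_u^2\sqrt g+\sum_\pm(\sqrt{g(\cdot\pm u)}-\sqrt g)^2$.

Consequently, $\|\Delta_u^2\sqrt g\|_2^2\le C|u|^{2a}\min\{1,|u|/\tau\}^{2a}$ for $|u|\le1$. The left side is always at most $16$. By Plancherel's theorem and $1/2<a<1$,

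$$\mathsf J(g_\tau)=c_d\int\|\Delta_u^2\sqrt g\|_2^2\,|u|^{-d-2}du\le C\tau^{2a-2}.$$

Rescaling and symmetry give $\mathsf J(p_t)\le C(t(1-t))^{2a-2}$, which is integrable.

Put $e=v-\hat v$. Integration by parts gives $\int p_t\operatorname{div}e=-\int\langle\nabla p_t,e\rangle$. A cutoff justifies this, since $e(\cdot,t)$ is Lipschitz and $p_t$ has finite second moment and Fisher information. Cauchy–Schwarz in $(x,t)$ completes the proof. □
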